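# The Period of a Perturbed Influence System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazelle proved that a diffusive influence system obeying an agreement rule and a timeout rule is almost surely attracted to a limit cycle once its discontinuities are shifted at random. The period and preperiod are polynomial in the reciprocal of the failure probability. Under the same two rules, and in any fixed dimension, we determine the optimal degree of this polynomial up to a factor polynomial in the number $n$ of agents. On the line, the degree is at most $n!$, whatever the weights, the discontinuities and the timeout $t_o$, and for large $n$ it can be as high as $(n-16)!$. The earlier bound was $n^{O(n^3t_o)}$. If the shift is redrawn whenever an edge times out, the optimal degree on the line drops to $n-O(1)$.

## 1 Introduction

We have two aims: (i) to improve the bound on the period and preperiod of a randomly perturbed influence system; and (ii) to show that the new bound is nearly optimal. A *diffusive influence system* moves each of its $n$ agents to a weighted average of its neighbors, in a graph that depends on the current positions. Chazelle [5, 6] showed that, with probability $1-\varepsilon$ over a small perturbation, an orbit approaches a limit cycle whose period and preperiod are polynomial in $1/\varepsilon$. We show that the worst-case degree of this polynomial is factorial in $n$.

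Two effects produce the factorial. A perturbation of size $\varepsilon$ leaves each agent with about $\log(1/\varepsilon)$ usable bits, which suggests a degree close to $n$. But the system can spend this memory on measuring the perturbation, park one agent at the result, and subtract that agent's position from its tests. It then faces a far smaller perturbation, with one agent fewer, and it can start again.

**Influence systems and their cycles.** These systems unify the Hegselmann–Krause model [10] with other models of opinion formation, flocking and synchronization. Unperturbed, they can be chaotic and can simulate Turing machines [5]. The periodicity theorem says that such behavior is exceptional. The distribution of the period says how exceptional, since a very long cycle is hard to tell from no cycle at all.

**The model.** The state is $\mathbf x=(x_1,\dots,x_n)\in\Omega=([0,1]^d)^n$, with $n\ge2$. All norms are $\ell_\infty$, and an $n$-by-$n$ matrix acts on each of the $d$ axes separately.

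The system has a finite list of real polynomials, called *tests*. A *shift* $\delta$ is drawn once, uniformly from $\mathbb I=[-\omega,\omega]$, where $0<\omega\le1$ may be arbitrarily small. The test $q$ succeeds at $\mathbf x$ if $q(\mathbf x)>\delta$. The outcomes of the tests determine a directed graph $\mathcal G(\mathbf x,\delta)$ with a self-loop at every agent.

The graph $G_t$ used at time $t$ is $\mathcal G(\mathbf x(t),\delta)$ minus the edges that have expired. The outcomes and $G_t$ determine a stochastic matrix $P_t$ whose positive entries are the edges of $G_t$, and $\mathbf x(t+1)=P_t\mathbf x(t)$. We assume the two rules of [5].

- *Timeout.* An edge that is absent from $t_o$ consecutive graphs $G_t$ expires for good.
- *Agreement.* There are $\varepsilon_0>0$ and bits $g_{ij}$ such that $\mathcal G_{ij}(\mathbf x,\delta)=g_{ij}$ whenever $\|x_i-x_j\|\le\varepsilon_0$ and $\delta\in\mathbb I$. If all the neighbors of $i$ are within $\varepsilon_0$ of it, then row $i$ of $P_t$ depends only on the set of these neighbors.

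The last condition is implicit in [5], where a graph that has stopped changing is assigned a single matrix.

An orbit is *attracted to a limit cycle at rate $\gamma$, with preperiod $t_*$ and period $p$*, if $(P_t)_{t\ge t_*}$ is $p$-periodic and the system has a $p$-periodic orbit $\mathbf z(t)$, with the same matrices, such that
$$\|\mathbf x(t)-\mathbf z(t)\|\le 2e^{-\gamma(t-t_*)}\qquad(t\ge t_*).$$

**Earlier work and new results.** Unwinding the parameters in [5, §6.4] gives the degree $n^{O(n^3t_o)}$ for $d=1$, linear tests and $O(\log n)$-bit rational data. Higher dimensions and tests of degree $\mathtt d$ are handled there by a lifting that replaces $n$ with $(dn)^{\mathtt d}$.

Later work gave further criteria for periodicity [7] and treated the dual family of Markov influence systems [8]. Generic periodicity of piecewise contractions was established by Bruin and Deane in the plane [4], by Nogueira, Pires and Rosales on the interval [13], and by Jain and Liverani [11] and Gaivão and Pires [9] in higher dimension. We know of no earlier improvement of the degree for influence systems, and of no lower bound on it. Put
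$$\kappa(n)=d^n\,n!\,.$$

**Theorem 1.1.** *For any influence system with $n$ agents in $\mathbb R^d$ that obeys the timeout and agreement rules, there are constants $C,\gamma>0$, depending only on the system and on $\omega$, with the following property. For any initial state and any $0<\varepsilon<1$, with probability at least $1-\varepsilon$, the orbit is attracted to a limit cycle at rate $\gamma$, with*
$$t_*+p\le C\,\varepsilon^{-\kappa(n)}.$$

**Theorem 1.2.** *There is an absolute constant $n_0$ such that, for any $d\ge1$ and $n\ge5d+n_0$, some system with $n$ agents in $\mathbb R^d$ that obeys both rules has an initial state with the following property. For any $\omega$ and all small enough $\varepsilon$, with probability greater than $\varepsilon$, the limit cycle has more than $\varepsilon^{-\kappa(n-5d-11)}$ points. The tests are linear, $t_o=2$, and each agent's weights depend only on its set of neighbors.*

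The two exponents differ by a factor of at most $(dn)^{5d+11}$. The exponent in Theorem 1.1 does not depend on the timeout, the weights, or the number and degree of the tests. The data may be arbitrary reals. The rate $\gamma$ is independent of $\varepsilon$, whereas the bound on the rate in [5] deteriorates as $\varepsilon\to0$.

The factorial disappears if the system is kept from exploiting what it has learned about $\delta$.

**Theorem 1.3.** *Suppose that $\delta$ is redrawn independently after every step at which an edge expires, which happens fewer than $n^2$ times. Then Theorem 1.1 holds with the exponent $dn$, and Theorem 1.2 holds with the exponent $d(n-5d-12)$.*

These results concern the dependence on $\varepsilon$. The constant $C$ comes from an iterated pigeonhole argument, and we do not estimate it. We leave untouched the part of the main theorem of [5] that deals with bidirectional systems without timeouts.

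The proofs are self-contained but use several existing ideas. From [5] we take the freezing of closed classes and the plan of limiting branching by eliminating the state from many near-equations in $\delta$. Playing the number of itineraries against contraction is also the method of [4, 9]. Our elimination argument replaces the determinant estimates of [5, Lemma 6.4] by the nested repetitions of Zimin [14] and of Bean, Ehrenfeucht and McNulty [2]. Storing digits in real coordinates is standard [12], and the principle that precision $\varepsilon$ supports about $\log(1/\varepsilon)$ bits of memory is familiar from noisy systems [1, 3].

## 2 Systems with Long Periods

We prove Theorem 1.2 and the lower bound in Theorem 1.3. We first show that influence systems can run simple programs, and then we write a program that measures $\delta$.

**Linear machines.** A *linear machine* has a finite control, some variables in $\mathbb R^d$, and a finite list of affine forms in their coordinates. A scalar is stored as the first coordinate of a variable. At each *tick*, the control learns which forms exceed $\delta$, changes state, and chooses for each variable $X$ an instruction
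$$X\leftarrow\alpha X+\beta Y+c\qquad(0<\alpha<1,\ \beta\ge0,\ c\in\mathbb R^d).$$
The instructions are executed simultaneously.

Each variable has at most $2^{d+2}-1$ instructions. It is either *free*, with $\beta=0$ in all of them, or *tied* to a fixed free variable $Y$, with $\beta>0$ in all of them. The control may also *retire* a variable, which then keeps its value forever. The control state records which variables are retired. Since $\alpha<1$, all variables stay bounded, uniformly in $\delta$.

**Lemma 2.1.** *Consider a linear machine with $m$ variables and fewer than $2^m$ control states. There is an influence system with $m+2d+4$ agents that simulates it for all $|\delta|\le1$: if $X(t)$ is the value of $X$ after $t$ ticks, then the agent of $X$ is at $p_X+s_XX(t)$ at time $2t$, for constants $p_X\in\mathbb R^d$ and $s_X>0$. The system obeys both rules with $t_o=2$, its tests are linear, and each agent's weights depend only on its set of neighbors.*

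*Proof.* Place $d+1$ *corner* agents at $0,e_1,\dots,e_d$ and $d+2$ *label* agents at $0$. These *anchors* have only self-loops. Any interior point of the corner simplex is a strictly positive convex combination of the corners together with any prescribed set of labels.

Add one agent per variable and one control agent. Choose interior points $p_X$ for the variables, $p_\sigma$ for the control states, and one more point $p^*$. Do this so that the points $p_X$, $p_\sigma$ and $\bar p_\sigma=(p_\sigma+p^*)/2$ all have distinct first coordinates. For a small $\zeta>0$, let $s_X=\zeta$ if $X$ is free and $s_X=\zeta^2$ if $X$ is tied.

Fix $\nu<1$ larger than every $\alpha$. A tick takes two steps: first $X\leftarrow(\alpha X+\beta Y+c)/\nu$, then $X\leftarrow\nu X$. To carry out an update $X\leftarrow\alpha'X+\beta'Y+c'$, the agent gives weight $\alpha'$ to itself and $\beta''=\beta's_X/s_Y$ to the agent of $Y$. The remaining weight goes to anchors whose barycenter $g$ solves
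$$\alpha'p_X+\beta''p_Y+(1-\alpha'-\beta'')\,g=p_X+s_Xc'.$$
As $\zeta\to0$, we have $\beta''\to0$ and $g\to p_X$, so this is possible for small $\zeta$. In the first step the agent uses the corners and a proper subset of the labels, a different subset for each instruction. In the second step it uses all the anchors. A retired agent uses only its self-loop.

The control agent is near $\bar p_\sigma$ at the start of a tick in state $\sigma$. Assign to each state its own proper subset of the variable agents. If the next state is $\sigma'$, the control agent first puts weight $1-\zeta$ on the corners, with barycenter $p_{\sigma'}$, and spreads $\zeta$ over itself and the subset of $\sigma'$. It lands within $\zeta$ of $p_{\sigma'}$. In the second step it puts weight $1/2$ on itself and $1/2-\zeta$ on the corners, with barycenter $p^*$, and spreads $\zeta$ over all the variable agents. It lands within $2\zeta$ of $\bar p_{\sigma'}$.

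Steep linear tests on the first coordinate of the control agent therefore reveal the state and the parity of the step, for all $|\delta|\le1$. At even times, the forms of the machine are affine in the positions, and we include them as tests. Thus the test outcomes determine the required graph. Different weight vectors of an agent have different supports. Outcomes and neighbor sets that never occur are treated arbitrarily.

Each edge in use appears at all even steps or at all odd steps, until its agent retires. The timeout thus never removes an edge that is needed.

Finally, for small $\zeta$ and $\varepsilon_0$, every agent other than an anchor stays more than $3\varepsilon_0$ away from all other agents in the first coordinate. For $i\ne j$, add the two tests $\pm(x_{i,1}-x_{j,1})/\varepsilon_0-2$, and drop the edge $(i,j)$ when both fail. This enforces the agreement rule with $g_{ij}=0$ and does not affect the orbit. $\square$

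**The variables.** Let $R$ be a large integer and set
$$\lambda=1-\frac1{2R^2},\qquad \mu=\frac12\Bigl(1-\frac1R\Bigr),\qquad a=\log_2\frac1\mu,\qquad I_k=\bigl[\mu^{k-1},\tfrac32\mu^{k-1}\bigr].$$
Then $1/4<\mu<\lambda^R/2$ and $1<a\le1+2/R$. A *digit* is a vector $b\in\{0,1\}^d$, with value $\langle b\rangle=\sum_i2^{i-1}b_i$.

The machine has a scalar *clock* $T$, *registers* $X_0,\dots,X_{R-1}\in[0,1]^d$, and three *readers*. Each reader consists of scalars $U_1,\dots,U_d,W$. Initially $T=1$ and everything else is $0$. The instructions are as follows.

| Variable | Instruction | Effect |
|---|---|---|
| clock | run | $T\leftarrow\mu T$ |
| | rewind | $T\leftarrow(T+9)/10$ |
| register | hold | $X\leftarrow\lambda X$ |
| | open$(b)$ | $X\leftarrow\bigl((X+\mathbf 1)/3+b\bigr)/2$ |
| | write$(b)$ | $X\leftarrow(X+b)/2$ |
| | probe$(b)$ | $X\leftarrow(X+\langle b\rangle e_1)/2^d$ |
| reader | reset | $U_i\leftarrow U_i/4,\quad W\leftarrow(W+7)/8$ |
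| | age | $U_i\leftarrow\lambda U_i,\quad W\leftarrow\lambda^{R-1}W$ |
| | read$(b)$ | $U_i\leftarrow\lambda(U_i+b_iW/2),\quad W\leftarrow\lambda W/2$ |

The reader instructions preserve $U_i\ge0$, $0\le W\le1$ and $U_i+W\le2$. A reader actually stores $W$ and the differences $U_i-W$. In the update of $U_i-W$, the coefficient of $W$ is $1/8$, $\lambda-\lambda^{R-1}$ or $\lambda(1+b_i)/2$. All three are positive, so $U_i-W$ is tied to $W$. A register has $1+3\cdot2^d\le2^{d+2}-1$ instructions. There are $R+3d+4$ variables, so Lemma 2.1 will use
$$n=R+5d+8$$
agents.

**The program.** The *residual* $\delta'$ is $\delta$ minus the sum of the first coordinates of the retired registers. The machine compares a form with $\delta'$ by adding that sum to the form.

The clock runs until the first tick at which $T\le\delta'$. At that tick it is rewound, and the current *round* ends. Every round starts with $0.9\le T\le1$. So if $\delta'\in I_k$ with $k\ge2$, the round has exactly $k$ ticks. Each reader cycles through a round of resets, a round of aging and a round of reads. The three cycles are staggered, so that exactly one reader is reading at any time.

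The program goes through *stages* $s=R-2,R-3,\dots,1$. In stage $s$, the registers $X_0,\dots,X_s$ form a *ring*, $X_{s+1}$ is the *probe*, and the higher registers are retired. A stage is divided into *passes* of $R$ rounds, of which the first $s$ are *busy*. Number the busy rounds of the stage $j=0,1,2,\dots$

In busy round $j$, the machine writes one digit per tick into $X_{j\bmod(s+1)}$, using open at the first tick and write afterwards. Except in the first pass, it also reads one digit per tick from $X=X_{(j+1)\bmod(s+1)}$. To do so, it sets $b_i=1$ if and only if
$$(X)_i-U_i-W/2>\delta', \tag{1}$$
and the current reader executes read$(b)$. Here $(X)_i$ is coordinate $i$ of $X$. When nothing is to be read, the reader executes read$(\mathbf 0)$. An unretired register with no other instruction holds.

Since $j+1\equiv j-s \pmod{s+1}$, the register being read was last written in the same round of the previous pass. Below, $k_0$ is a large enough constant depending on $R$.

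**Lemma 2.2.** *If $\delta'\in I_k$ with $k\ge k_0$, then the digits read in a busy round are those written in the same round of the previous pass, in reverse order.*

*Proof.* Fix a coordinate $i$. Just after being written, it equals
$$\xi=0.\beta_1\cdots\beta_k+2^{-k}\tau\qquad(1/3\le\tau\le2/3),$$
in binary, where $\beta_1$ is the bit written last. It is then held for $R-1$ rounds. When reading begins, it equals $h\xi$, with $h=\lambda^{(R-1)k}$. The reader has just been reset and aged for $k$ ticks each, so it starts with values $U_i^0\le2\cdot4^{-k}$ and $|W^0-h|\le8^{-k}$.

Suppose that $\beta_1,\dots,\beta_{l-1}$ have been read correctly, and let $y=0.\beta_1\cdots\beta_{l-1}1$. At tick $l$, the left side of (1) is
$$\lambda^{l-1}\bigl(h\xi-U_i^0-W^0y\bigr),$$
which is within $3\cdot4^{-k}$ of $\lambda^{l-1}h(\xi-y)$. Now $\xi-y\ge2^{-k}/3$ if $\beta_l=1$, and $\xi-y\le-2^{-k}/3$ if $\beta_l=0$. Since $1/4<\mu<\lambda^R/2$, for $k\ge k_0$ we have
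$$\tfrac13(\lambda^R/2)^k-3\cdot4^{-k}>\tfrac32\mu^{k-1}\ge\delta'>0.$$
Hence (1) holds exactly when $\beta_l=1$. $\square$

The ring implements a counter modulo $M=2^{dsk}$, with $sk$ digits in base $2^d$. Passes alternate between *counting* and *copying*.

- The first pass is a counting pass. It writes the digit $\mathbf 1$ throughout, which spells $M-1$.
- A copying pass writes each digit as it is read.
- A later counting pass therefore receives the previous number with its digits in their original order, least significant first. Using one borrow bit, it writes that number minus one, modulo $M$.

Every digit $b$ written in a counting pass is also sent to the probe by probe$(b)$. When the busy rounds of a counting pass end, having written the number $N$, the first coordinate of the probe is thus some
$$z\in[N/M,(N+1)/M]. \tag{2}$$
Stage 1 is *terminal* and goes on forever. In any other stage, the control compares $z$ with $\delta'$ at the next tick. If $z\le\delta'$, it retires the probe at once and treats this tick as the first one of stage $s-1$.

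The control stores the stage, the round within the pass, the position in the ring, and a bounded number of bits. It has $O(R^3)$ states, so Lemma 2.1 applies once $R$ exceeds an absolute constant.

Suppose that a terminal stage $s$ runs with $\delta'\in I_k$ and $k\ge k_0$. Each of the $M$ intervals in (2) is then visited infinitely often, and no point belongs to more than two of them. Therefore
$$\text{the orbit has at least }2^{dsk-1}\text{ limit points.} \tag{3}$$

**Shrinking the residual.** Call an interval of shifts an *$(s,k)$-interval* if all its shifts reach stage $s$ through the same run, and the residual then ranges exactly over $I_k$.

**Lemma 2.3.** *Let $s\ge2$ and $k\ge k_0$. At least $1/24$ of any $(s,k)$-interval is filled by disjoint $(s-1,k')$-intervals, each with $k'\ge dsk/a\ge k$.*

*Proof.* By Lemma 2.2, the instructions do not depend on the shift until the probe retires. Let $z_{M-1}\ge\dots\ge z_0$ be the values (2) that the first $M$ counting passes would produce if it never retired. Consecutive values differ by at most $2/M\le2\cdot4^{-k}$. Also $z_0\le4^{-k}$ and $z_{M-1}\ge1/2$. The intervals $[z_N,z_{N+1})$ contained in $I_k$ thus cover all of $I_k$ except for a length of at most $4\cdot4^{-k}$. For $k\ge k_0$, they cover at least half of it.

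Take one of them, of length $g>0$. For $\delta'$ in it, the probe retires at $z_N$, and the new residual ranges over $[0,g)$. Let $k'$ be the least integer with $\frac32\mu^{k'-1}<g$. Then $I_{k'}\subset[0,g)$ and $|I_{k'}|\ge\mu g/3\ge g/12$. Finally, $2^{-a(k'-1)}<g\le2^{1-dsk}$ gives $ak'\ge dsk$. $\square$

*Proof of Theorem 1.2.* For large $k$, the interval $I_k$ lies in $\mathbb I$ and is an $(R-2,k)$-interval. Apply Lemma 2.3 repeatedly. With probability at least $c\mu^k$, for a constant $c>0$, stage 1 is reached with a residual in some $I_{k_1}$, where
$$k_1\ge k\prod_{s=2}^{R-2}\frac{ds}{a}.$$
By (3), the orbit then has at least $\frac12(\mu^{-k})^{\kappa^*}$ limit points, where
$$\kappa^*=\frac{\kappa(R-2)}{a^{R-2}}\ge\frac{\kappa(R-2)}{e^2}>\kappa(R-3)\qquad(R\ge10).$$
By Theorem 1.1, these points almost surely form a limit cycle. Given a small $\varepsilon$, choose the largest $k$ with $c\mu^k>\varepsilon$. Then $\mu^{-k}\ge c\mu/\varepsilon$, so the cycle has more than $\varepsilon^{-\kappa(R-3)}$ points. It remains to note that $R-3=n-5d-11$. $\square$

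For the lower bound in Theorem 1.3, make stage $R-2$ terminal. The only edges that expire are those never used, and they all expire at the end of the first tick. That tick is the same for all $\delta<1$, so the orbit is the one defined by the second draw. If this draw lies in $I_k$, then (3) gives at least $\frac12(\mu^{-k})^{d(R-2)/a}$ limit points. Since $(R-2)/a>R-4=n-5d-12$, we conclude as before.

## 3 An Outline of the Upper Bound

The upper bound shows that no system can do much better than this machine.

**Phases.** Groups of agents that listen only to one another eventually agree, and their limit positions are then determined. Between two such events, the system is a piecewise contraction of a flat of some dimension $D$. Each event lowers $D$ by at least $d$. We call the time between two events a *phase*.

**Memory.** At resolution $\eta$, the flat has about $\eta^{-D}$ cells. Finer detail could matter only if the image of a small cell kept landing on discontinuities. We show that this forces $\delta$ to lie within $O(\eta)$ of a finite set. Away from that set, the phase behaves like an automaton with $\eta^{-D-o(1)}$ states.

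**Learning.** By its end, a phase has divided the range of $\delta$ into about $\eta^{-D-1}$ intervals. The next phase may start differently on each, so it must be analyzed at a resolution of about $\eta^{D+1}$. The product of the factors $D+1$ is the factorial.

From now on, constants depend only on the system, on $\omega$ and, where it appears, on a parameter $\theta$. They never depend on the initial state.

## 4 Phases and Itineraries

### 4.1 Settled sinks

A *configuration* $(\mathbf x,c)$ consists of a state and an array $c$ of timers. The timer of an edge records how long it has been absent, capped at $t_o$. The unexpired edges form the *live graph*. A *sink* is a strongly connected component of the live graph that no live edge leaves. A sink is *settled* if its agents have diameter at most $\varepsilon_0$ and $g_{ij}=1$ for all its live edges with $i\ne j$.

The agents of a settled sink $B$ use exactly their live edges, and their diameter cannot grow. So $B$ remains a settled sink forever. By the agreement rule, it is always updated by the same matrix $Q_B$. This matrix is irreducible with a positive diagonal, so its powers tend to $\mathbf 1\pi_B^T$, where $\pi_B$ is its stationary distribution.

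With a configuration that has $r$ settled sinks we associate the subspace
$$V=\Bigl\{\mathbf v\in(\mathbb R^d)^n:\ \sum_{i\in B}\pi_B(i)\,v_i=0\ \text{ for each settled sink }B\Bigr\},$$
of dimension $d(n-r)$. Only finitely many subspaces arise in this way. Since $\pi_B^TQ_B=\pi_B^T$, any product $P$ of matrices used from then on satisfies
$$P\mathbf y-\mathbf y\in V\quad\text{for all }\mathbf y\in(\mathbb R^d)^n. \tag{4}$$

**Lemma 4.1.** *There is a constant $\ell$ such that the following hold for the $\ell$ steps that follow any configuration, under any shift.*

*(i) At their end at least one sink is settled. If no edge has expired during them, then all sinks are settled.*

*(ii) If no new sink has settled, then the product $P$ of the $\ell$ matrices satisfies*
$$\|P\mathbf v\|\le\tfrac12\|\mathbf v\|\quad\text{for all }\mathbf v\in V. \tag{5}$$

*Proof.* Let $\rho$ be the least positive entry of any transition matrix, and let $m=nt_o$. Call a stretch of time *calm* if no edge expires during it. In a calm stretch, each live edge is used in any $t_o$ consecutive steps. If the live graph has a path from $i$ to $j$, the product of $m$ consecutive matrices therefore has $(i,j)$ entry at least $\rho^m$. Indeed, we can cross one edge of the path in each group of $t_o$ factors and use self-loops otherwise.

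It follows that the diameter of every sink shrinks by a factor of $1-\rho^m$ in $m$ calm steps. After a bounded number of calm steps it is at most $\varepsilon_0$. During $t_o$ more, each live edge of the sink is used, so it has $g_{ij}=1$. The sink is then settled.

Fewer than $n^2$ edges can expire. Hence there is a constant $\ell_1$ such that any $\ell_1$ consecutive steps contain a calm stretch in which all sinks settle and $m$ further steps take place. This proves (i) for any $\ell\ge\ell_1$.

For (ii), let $B^*$ be the union of the initially settled sinks. In each of the calm stretches just found, every sink lies in $B^*$, so every agent has a live path to $B^*$. Rows indexed by $B^*$ put no weight outside $B^*$. Consequently, every row of the product of $j\ell_1$ consecutive matrices puts weight at most $(1-\rho^m)^j$ outside $B^*$. Choose $j$ so that this is at most $1/4$.

For $\mathbf v\in V$, the coordinates in $B^*$ tend to zero, because $Q_B^t\to\mathbf 1\pi_B^T$. They are at most $\|\mathbf v\|/4$ after a constant number $\ell_2$ of steps. After $j\ell_1$ more steps, every coordinate is at most $\|\mathbf v\|/4+\|\mathbf v\|/4$. Take $\ell=\ell_2+j\ell_1$. $\square$

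### 4.2 The itinerary of a phase

Divide time into *blocks* of $\ell$ steps. Let $\mathcal Q$ be the finite set of polynomials $q\circ P$, where $q$ is a test and $P$ is a product of fewer than $\ell$ transition matrices, possibly empty. Let $\Lambda\ge1$ be a Lipschitz constant for $\mathcal Q$ on $\Omega$. The *letter* of a configuration $(\mathbf x,c)$ under the shift $\delta$ is
$$a=\bigl(c,\ \{q\in\mathcal Q:q(\mathbf x)>\delta\}\bigr).$$
It determines the $\ell$ matrices of the next block, their product $P_a$, and the timers at the end of the block. The letters form a finite alphabet $\mathcal A$. For a word $w=a_1\cdots a_t$, write $P_w=P_{a_t}\cdots P_{a_1}$. The *itinerary* of a configuration is the sequence of letters of its successive blocks.

Fix a configuration $(\mathbf x^0,c^0)$ with subspace $V$, and set
$$D=\dim V,\qquad E=(\mathbf x^0+V)\cap\Omega.$$
Call a letter $a$ *good* if $P_a$ satisfies (4) and (5) for this $V$. If $w$ is a word of good letters, then
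$$P_wE\subseteq E\qquad\text{and}\qquad\operatorname{diam}P_wE\le2^{-|w|}. \tag{6}$$
The *phase* that starts at $(\mathbf x^0,c^0)$ lasts until the end of the first block whose letter is not good, if there is one. By Lemma 4.1(ii), a phase that ends does so with more settled sinks than it had at its start.

For an interval $I\subseteq\mathbb I$ and an integer $S\ge0$, let $\mathcal W(I,S)$ be the set of words of $S$ good letters that begin the itinerary of some $(\mathbf y,c)$ under some $\delta\in I$. Here $\mathbf y$ ranges over $E$ and $c$ is arbitrary.

## 5 The Upper Bound

We count itineraries in §5.1, analyze one phase in §5.2, and put the phases together in §5.3.

### 5.1 Branching is rare

**Lemma 5.1.** *For any $\theta>0$ there is a constant $K$ with the following property. For each $(\mathbf x^0,c^0)$ there is a set $F$ of at most $K$ reals such that, if $0<\eta\le1/2$ and $I\subseteq\mathbb I$ is an interval of length at most $\eta$ at distance more than $K\eta$ from $F$, then*
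$$|\mathcal W(I,S)|\le K\eta^{-D}2^{\theta S}\qquad\text{for all }S\ge0.$$

*Proof.* We use an elimination lemma, proved below.

**Lemma 5.2.** *For any $\theta>0$ there are constants $L,K_1$ and, for each $(\mathbf x^0,c^0)$, a set $F$ of at most $K_1$ reals with the following property. Let $a_1,\dots,a_L$ be good letters, let $\mathbf y\in E$, and put $\mathbf y_t=P_{a_1\cdots a_{t-1}}\mathbf y$. Suppose that, for at least $\theta L$ indices $t\le L$, some $q_t\in\mathcal Q$ satisfies $|q_t(\mathbf y_t)-\delta|\le\eta$. Then $\delta$ is within $K_1\eta$ of $F$.*

Apply it with $\theta'=\theta/\log_2|\mathcal A|$, and take $K\ge(\Lambda+1)K_1$. Cover $E$ by $O(\eta^{-D})$ subsets of diameter at most $\eta$. Fix one of them, $Y$, and an array $c$. Consider the prefix tree of the words in $\mathcal W(I,S)$ that arise from $Y\times\{c\}$.

Suppose that a node $w$ has two children. The timers after $w$ are determined, so there is $q\in\mathcal Q$ for which $q(P_w\mathbf y)-\delta$ is positive at one point of $Y\times I$ and nonpositive at another. This function varies by at most $(\Lambda+1)\eta$ on $Y\times I$. Hence
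$$|q(P_w\mathbf y)-\delta|\le(\Lambda+1)\eta\qquad\text{for all }(\mathbf y,\delta)\in Y\times I.$$
By Lemma 5.2 and the distance from $I$ to $F$, any $L$ consecutive internal nodes of a path include fewer than $\theta'L$ branching nodes. A path from the root thus has at most $\theta'S+L$ of them, and the tree has at most $|\mathcal A|^{\theta'S+L}=O(2^{\theta S})$ leaves. Summing over $Y$ and $c$ proves the lemma. $\square$

**Proof of Lemma 5.2.** Consider the finite alphabet $\Sigma$ made of the good letters $a$ and the *marked* symbols $(a,q)$, with $a$ good and $q\in\mathcal Q$. A word over $\Sigma$ has *level* $0$ if it is a single marked symbol. It has *level* $j+1$ if it is of the form $zuz$, where $z$ has level $j$ and $u$ is arbitrary, possibly empty.

*Step 1: for any $j$ and $\theta>0$, there is $L$ such that every word of length $L$ with at least $\theta L$ marks has a factor of level $j$.*

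For $j=0$, take $L=1$. Suppose that $L'$ works for $j$ and $\theta/2$. Let $L=mL'$, for an integer $m>2|\Sigma|^{L'}/\theta$, and cut the word into $m$ pieces of length $L'$. At least $\theta m/2$ pieces have at least $\theta L'/2$ marks, so two such pieces are identical. They contain the same factor $z$ of level $j$, and the two copies of $z$ delimit a factor of level $j+1$.

*Step 2: a word of high level eliminates the state.*

Let $\mathcal F_1$ be the space of polynomials on $(\mathbb R^d)^n$ whose degree is at most the largest degree in $\mathcal Q$. Let $\mathcal F_0$ be the subspace of those that are constant on each coset of $V$, and put $\mathcal F=\mathcal F_1/\mathcal F_0$.

Let $w$ be a nonempty word of good letters. By (4), the map $h\mapsto h\circ P_w$ fixes $\mathcal F_0$, so it induces a linear map $M_w$ on $\mathcal F$. By (4) and (5),
$$\|P_w^{k+1}\mathbf y-P_w^k\mathbf y\|\le2^{-k}\|P_w\mathbf y-\mathbf y\|.$$
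The powers of $P_w$ therefore converge to a matrix $\widetilde P$, which vanishes on $V$ by (5). Since $h\circ\widetilde P\in\mathcal F_0$ for every $h\in\mathcal F_1$, we have $M_w^k\to0$.

Take a word $z$ over $\Sigma$, with letters $a_1,a_2,\dots$ and marks $q_t$ at certain positions $t$. Let $\mathrm{Aff}(z)$ be the affine hull in $\mathcal F$ of the polynomials $q_t\circ P_{a_1\cdots a_{t-1}}$. We claim that, if $z$ has level $j$, then either $0\in\mathrm{Aff}(z)$ or $\dim\mathrm{Aff}(z)\ge j$.

This is clear for $j=0$. If $w$ is the sequence of letters of $zu$, then
$$\mathrm{Aff}(zuz)\supseteq\mathrm{Aff}(z)\cup M_w\,\mathrm{Aff}(z).$$
Suppose that $0\notin\mathrm{Aff}(z)$. This set is closed and nonempty, and $M_w^k\to0$, so it cannot be mapped into itself by $M_w$. Hence $\mathrm{Aff}(zuz)$ has larger dimension, and the claim follows. At level $j=\dim\mathcal F$, either alternative gives $0\in\mathrm{Aff}(z)$.

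*Step 3: the set $F$.*

Take $L$ from Step 1 for $j=\dim\mathcal F$. For each of the finitely many words $z$ of level $j$ and length at most $L$, fix reals $u_t$, indexed by its marked positions, such that
$$\sum_tu_t=1\qquad\text{and}\qquad h_z=\sum_tu_t\,\bigl(q_t\circ P_{a_1\cdots a_{t-1}}\bigr)\in\mathcal F_0.$$
Let $F$ be the set of values $h_z(\mathbf x^0)$. Let $K_1$ bound both the number of these words and all the sums $\sum_t|u_t|$.

Given the word in the lemma, mark the indices at which $|q_t(\mathbf y_t)-\delta|\le\eta$. The marked word has one of the words $z$ as a factor, starting at some position $s$. Combining the inequalities along this factor with the coefficients $u_t$ gives $|h_z(\mathbf y_s)-\delta|\le K_1\eta$. But $h_z(\mathbf y_s)=h_z(\mathbf x^0)$, because $\mathbf y_s\in\mathbf x^0+V$.

The constants depend on the configuration only through $V$. There are finitely many $V$, so we can choose the constants uniformly; Step 1 allows a common $L$ if we use the largest level and the largest alphabet. $\square$

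### 5.2 A single phase

Set $\gamma=(\ln2)/\ell$.

**Lemma 5.3.** *Let $0<\theta\le1$ and $0<\eta\le1/2$, and let $\Delta\subseteq\mathbb I$ be an interval. For any $(\mathbf x^0,c^0)$, after a set of measure $O(\eta)$ is discarded, $\Delta$ splits into*
$$O\bigl((1+|\Delta|/\eta)\,\eta^{-D-\theta}\bigr)$$
*intervals, on each of which the itinerary of the phase is constant. On each of them, one of the following holds.*

*(i) The phase ends within $O(\eta^{-D-\theta})$ steps.*

*(ii) The orbit is attracted to a limit cycle at rate $\gamma$, with $t_*+p=O(\eta^{-D-\theta})$, and no edge expires after time $t_*$.*

*Proof.* Let $S=\lceil(D+3)\log_2(1/\eta)\rceil$, and apply Lemma 5.1 with $\theta/(2D+6)$ in place of $\theta$. Cut $\Delta$ into at most $1+|\Delta|/\eta$ intervals $I$ of length at most $\eta$. Discard those within $K\eta$ of $F$, whose total length is $O(\eta)$. For each remaining $I$,
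$$|\mathcal W(I,j)|\le N\quad(0\le j\le S),\qquad\text{where }N=O(\eta^{-D-\theta/2}).$$

Remove from $I$ the following points, for every $q\in\mathcal Q$:

- the points $q(P_w\mathbf x^0)$, for $w\in\mathcal W(I,j)$ and $j<S$;
- all points within $\Lambda2^{-S}$ of $q(P_w\mathbf x^0)$, for $w\in\mathcal W(I,S)$.

Over all $I$, the measure removed is $O(\eta^{-1}N2^{-S})=O(\eta)$. What remains of $I$ consists of $O(SN)=O(\eta^{-D-\theta})$ intervals. Let $J$ be one of them.

Suppose that the first $t$ letters are good and are the same for all $\delta\in J$. We show that the next letter is also the same. If $t<S$, these letters form a word $w\in\mathcal W(I,t)$. The state is $P_w\mathbf x^0$, and $J$ avoids the points $q(P_w\mathbf x^0)$, so the claim holds.

If $t\ge S$, let $w_t$ be the *window* formed by the last $S$ letters. It belongs to $\mathcal W(I,S)$, and the state lies in $P_{w_t}E$. By (6), each $q\in\mathcal Q$ stays within $\Lambda2^{-S}$ of $q(P_{w_t}\mathbf x^0)$ on this set. Therefore
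$$q(\mathbf y)-\delta\ \text{ has a constant sign for }(\mathbf y,\delta)\in P_{w_t}E\times J. \tag{7}$$
The timers are determined by the last letter of $w_t$. So the next letter is the same throughout $J$, and it is a function of $w_t$ alone.

If one of the first $S+N$ letters is not good, we are in case (i). Otherwise, two of the windows $w_S,\dots,w_{S+N}$ coincide, say $w_s=w_{s+m}$. From block $s$ on, the windows, letters and timers are then $m$-periodic. In particular, no further edge expires.

Let $u$ be the word formed by letters $s+1,\dots,s+m$. By (5) and (6), $P_u$ is a contraction of the compact set $E$. Let $\mathbf z_s$ be its fixed point, and define $\mathbf z_t$ for $t\ge s$ by applying the letters of $uuu\cdots$. This sequence is $m$-periodic, and
$$\mathbf z_t=\mathbf z_{t+mS}\in P_{w_{t+mS}}E=P_{w_t}E.$$
By (7), the point $\mathbf z_t$, with the current timers, has the same letter as the actual state. It therefore follows a true periodic orbit of the system. The distance between the two orbits is at most $1$ at block $s$, is halved by each block, and never increases within a block. This is case (ii), with $t_*=s\ell$ and $p=m\ell$. $\square$

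### 5.3 Chaining the phases

*Proof of Theorem 1.1.* The values $q(\mathbf x(0))$, for $q\in\mathcal Q$, cut $\mathbb I$ into $O(1)$ intervals on which the first block is the same. Start phase 1 after this block, and start each later phase when the previous one ends. By Lemma 4.1, phase $i$ starts with at least $i$ settled sinks, so its dimension is at most
$$D_i=d(n-i).$$
There are at most $n$ phases.

Fix a small $\theta>0$ and let $0<\eta\le1/2$. Define
$$e_1=1,\qquad e_{i+1}=(D_i+1+\theta)\,e_i+1,\qquad\eta_i=\eta^{e_i}.$$
We show by induction that the undiscarded shifts that reach phase $i$ form $O(\eta/\eta_i)$ disjoint intervals, on each of which the history so far is constant. This is true for $i=1$.

Apply Lemma 5.3 to each of these intervals, with resolution $\eta_i$. The total measure discarded is $O(\eta/\eta_i)\cdot O(\eta_i)=O(\eta)$. Since the lengths of the intervals add up to at most $2$, the number of new intervals is
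$$O\bigl((\eta/\eta_i+2/\eta_i)\,\eta_i^{-D_i-\theta}\bigr)=O\bigl(\eta_i^{-D_i-1-\theta}\bigr)=O(\eta/\eta_{i+1}).$$
This completes the induction. Outside a set of shifts of measure $O(\eta)$, the orbit is thus attracted to a limit cycle at rate $\gamma$, with
$$t_*+p=O\Bigl(\,\sum_{i=1}^n\eta^{-(D_i+\theta)e_i}\Bigr). \tag{8}$$

We bound the exponents, first for $\theta=0$. Put $\Pi_i=\prod_{j<i}(D_j+1)$. For $i<n$, every factor is at least $2$, so
$$e_i=\Pi_i\sum_{j\le i}\Pi_j^{-1}<2\Pi_i.$$
Since $D_j+1\le d(n-j+1)$, and $2k\le(k+1)!$ for $k\ge1$,
$$D_ie_i<2d(n-i)\cdot d^{\,i-1}\frac{n!}{(n-i+1)!}\le d^{\,i}\,n!\le\kappa(n).$$
Also $D_ne_n=0$. The inequalities $D_ie_i<\kappa(n)$ are strict, so for small enough $\theta$ all the exponents in (8) are at most $\kappa(n)$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves the theorem. $\square$

*Proof of Theorem 1.3.* The lower bound was proved in §2. For the upper bound, condition on the configuration at the moment of a draw, and follow the orbit as if that draw were the last one. This orbit agrees with the true one until an edge expires.

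Suppose that no edge expires during its first block. By Lemma 4.1(i), all sinks are then settled. The phase that starts there has $D\le d(n-1)$. It cannot end before an edge expires, since no new sink can appear until then.

Apply Lemma 5.3, with $\theta=1$, to the $O(1)$ intervals on which the first block is constant. With probability $1-O(\eta)$, either an edge expires within $O(\eta^{-dn})$ steps, or no edge ever expires and the orbit is attracted to a limit cycle at rate $\gamma$ with $t_*+p=O(\eta^{-dn})$. There are at most $n^2$ draws. A union bound, with $\eta$ a small constant multiple of $\varepsilon$, completes the proof. $\square$
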